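\documentclass{article}
\usepackage{fullpage}
\usepackage[english]{babel}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Optimal Rates for Subspace Regression with Redundant Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network can be trained to map the coefficient of an elliptic operator to the span of its first $k$ eigenfunctions. Experiments show that this works much better when the network predicts a subspace of dimension $r>k$ that only has to contain the target. We determine what the extra dimensions are worth. For Schr\"odinger operators with Gaussian potentials and diffusion operators with lognormal coefficients, the smallest mean loss of a predictor with Lipschitz constant $\Lambda$ is of exact order $\Lambda^{-(r-k+1)}$: each redundant dimension adds one order of convergence. The coefficient has infinitely many parameters, eigenvalues may cross, and no spectral gap is assumed. The upper bound holds for all $r\geq k$ in every space dimension. The lower bound is topological. It holds for all $r\geq k\geq2$ in three or more dimensions, and for $k\leq r<k+2\lfloor k/2\rfloor$ in the plane. For diffusion coefficients of bounded contrast we construct a Lipschitz predictor with zero loss and $r=O(k)$, and prove that a constant factor of redundancy cannot be avoided. At sufficiently large fixed contrast every continuous predictor misses a direction of the eigenspace completely for some coefficient, unless $r\geq(2-o(1))k$. In three or more dimensions the necessary factor tends to infinity with the contrast.
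\end{abstract}

\section{Introduction}
Many methods of reduced order modelling start from a linear subspace that depends on the parameters of the problem. The basic example is the span of the first $k$ eigenfunctions of an elliptic operator, which is used for Galerkin projection, for deflation and to initialise eigensolvers. When many related problems have to be solved, it is natural to learn the map from parameters to subspaces. This task is called subspace regression \cite{fanaskov}.

Fanaskov, Trifonov, Rudikov, Muravleva and Oseledets \cite{fanaskov} found that learning becomes much easier if the model predicts a larger subspace containing the target. They call this technique subspace embedding. In one of their experiments with $k=10$, raising the predicted dimension $r$ from $10$ to $40$ lowers the test error from $30\%$ to $2\%$. A recent neural eigensolver for surfaces also relies on redundancy, with $k=96$ and $r=192$ \cite{yang}. The explanation proposed in \cite{fanaskov} is that a larger subspace can vary more slowly, and that networks favour slowly varying functions \cite{xu}. It is supported there by two results. One lowers the derivative of a one-parameter curve of subspaces by a piecewise continuous enlargement. The other counts the eigenspaces of operators with constant coefficients. The authors leave open whether the large difference between $r$ and $k$ can be removed.

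Other available theory does not settle these questions. Convergence rates for parametric eigenspaces are known when the eigenvalues of interest stay separated from the rest of the spectrum \cite{andreev}, \cite{grubisic}, \cite{duan}. For general coefficients they do not, and the target map is discontinuous. Reduced basis methods tolerate crossings, but their dimension grows with the required accuracy \cite{horger}. Universal approximation holds for parameter-dependent bases \cite{franco}, but it does not say how fast the basis has to vary.

We fix $r$ and ask how small the loss can be if the predicted subspace varies at a rate of at most $\Lambda$. Our main contributions are:
\begin{enumerate}
\item The exact order $\Lambda^{-(r-k+1)}$ of the best mean loss for Gaussian potentials and lognormal diffusion coefficients, without a gap assumption (Theorem~\ref{th:rate}).
\item An explicit Lipschitz predictor of dimension $O(k)$ that contains the eigenspace exactly for all continuous diffusion coefficients of a given contrast, and a proof that at high contrast no continuous predictor can do without a constant factor of redundancy (Theorem~\ref{th:contrast}).
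\item A lower bound for arbitrary measurable predictors, which shows that giving up continuity gains at most one order (Theorem~\ref{th:measurable}).
\end{enumerate}

The proofs build on several known ideas. Our predictor is a quantitative version of the index bundle of a Fredholm family \cite[Appendix]{atiyah}, combined with Gaussian oversampling as in randomised linear algebra \cite{halko}. The lower bound extends the sign change of an eigenvector around a conical intersection \cite{herzberg}. It uses complete graphs as in Colin de Verdi\`ere's construction of multiple eigenvalues \cite{cdv}, and dual Stiefel--Whitney classes as in the theory of $k$-regular maps \cite{cohen}. That topology can force a frame to be overcomplete is also known for Wannier functions \cite{auckly}.

\section{Subspace regression}
In this section we specify the eigenproblems, the distribution of their coefficients and the class of predictors.

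\subsection{Eigenproblems}
Let $Q=(0,1)^D$, let $H=L^2(Q)$ with real scalars, and let $X=C(\overline Q)$ with the supremum norm. For $g\in X$ we consider one of two operators with Dirichlet boundary conditions:
\[
\text{(S)}\quad A(g)=-\Delta+g,\qquad\qquad \text{(E)}\quad A(g)=-\operatorname{div}\left(e^{g}\nabla\,\cdot\,\right).
\]
The eigenvalues are $\lambda_1\leq\lambda_2\leq\cdots$, the orthonormal eigenfunctions are $u_1,u_2,\dots$, and the target is $V_k(g)=\operatorname{span}\{u_1,\dots,u_k\}$. If $\lambda_k=\lambda_{k+1}$ the target involves a choice, and our results hold for every choice. We write $\nu_1\leq\nu_2\leq\cdots$ for the Dirichlet eigenvalues of $-\Delta$ on $Q$.

Let $e_n$, $n\in\mathbb{N}_0^D$, be the orthonormal basis of $H$ obtained by normalising $\prod_i\cos(\pi n_ix_i)$. The random coefficient is
\begin{equation}
\label{eq:field}
g=\sum_n\xi_nh_n,\qquad h_n=\alpha_ne_n,\qquad \alpha_n\geq c_0(1+|n|)^{-\sigma},
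\end{equation}
where the $\xi_n$ are independent standard normal variables and $c_0,\sigma>0$. We assume that the series converges almost surely in $X_*$, where $X_*=C(\overline Q)$ for (S) and $X_*=C^2(\overline Q)$ for (E). This covers the usual fields $\mathcal{N}(0,(\mathrm{id}-\gamma\Delta)^{-\sigma})$ with the Neumann Laplacian, for $\sigma>D/2$ and $\sigma>D/2+2$ respectively.

\subsection{Predictors and loss}
Let $\Gr(r,H)$ be the set of $r$-dimensional subspaces of $H$ and let $P_W$ be the orthogonal projector onto $W$. A predictor is a map $W:X\rightarrow\Gr(r,H)$. It is $\Lambda$-Lipschitz if $\|P_{W(g)}-P_{W(g')}\|\leq\Lambda\|g-g'\|_\infty$ in operator norm. For example, suppose a network outputs a basis $Y(g):\R^r\rightarrow H$ with Lipschitz constant $\Lambda_0$ and singular values at least $s_0$. Then the span of this basis is $\Lambda_0/s_0$-Lipschitz.

We use the loss of \cite{fanaskov},
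\[
L_1(W,V)=\left\|(I-P_W)P_V\right\|_F^2\in[0,k].
\]
It is at least $1$ whenever a nonzero vector of $V$ is orthogonal to $W$. The best mean loss is
\[
\mathcal{R}_{k,r}(\Lambda)=\inf\left\{\E\,L_1\big(W(g),V_k(g)\big):\ W:X\rightarrow\Gr(r,H)\text{ is $\Lambda$-Lipschitz}\right\}.
\]

\section{Theoretical results}
Throughout, $r\geq k\geq1$. Positive constants $c,C$ may depend on $D$, $k$, $r$ and the law of $g$, but not on $\Lambda$. The lower bounds require
\begin{equation}
\label{eq:range}
k\geq2,\quad\text{and either }D\geq3,\quad\text{or }D=2\text{ and }r<k+2\lfloor k/2\rfloor.
\end{equation}
For $k=1$ or $D=1$ the eigenvalue $\lambda_k$ is always simple, so the target itself is continuous.

\subsection{Order of convergence}
\begin{theorem}
\label{th:rate}
Consider (S) or (E) with the random coefficient (\ref{eq:field}), and let $\Lambda\geq1$.
\begin{enumerate}
\item There is a $\Lambda$-Lipschitz predictor $W:X\rightarrow\Gr(r,H)$ such that
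\[
\Prob\big(V_k(g)\not\subset W(g)\big)\leq C\Lambda^{-(r-k+1)}.
\]
\item Under (\ref{eq:range}), every $\Lambda$-Lipschitz predictor $W:X\rightarrow\Gr(r,H)$ satisfies
\[
\Prob\big(L_1(W(g),V_k(g))\geq1/4\big)\geq c\Lambda^{-(r-k+1)}.
\]
\end{enumerate}
In particular, under (\ref{eq:range}), $\ c\Lambda^{-(r-k+1)}\leq\mathcal{R}_{k,r}(\Lambda)\leq C\Lambda^{-(r-k+1)}$.
\end{theorem}
\begin{proof}Appendix~\ref{app:rate}.\end{proof}

Thus the Lipschitz constant needed for mean loss $\varepsilon$ is of order $\varepsilon^{-1/(r-k+1)}$. It is $1/\varepsilon$ without redundancy and $1/\sqrt{\varepsilon}$ with one extra vector. The exponent does not depend on the smoothness of the field. Since part 1 gives exact containment and part 2 gives a gross error, the same order holds for every positive power of the loss.

For the upper bound we place the discontinuous target inside the kernel of an operator $B(g)$ that is Lipschitz in $g$. We then append $r$ fixed random columns $\Omega$. Where $[B(g)\ \ \Omega]$ is surjective, its kernel has dimension $r$ and contains the target. It varies at a rate controlled by the smallest singular value, even across eigenvalue crossings. A covering argument reduces the distribution of this singular value to a weighted form of the estimate
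\[
\E\prod_{j=1}^{r-k+1}\frac{1}{\lambda_{k+j}-\lambda_k}<\infty.
\]
This is related to Minami's estimate \cite{minami}, whose rank-one proof does not apply to differential operators (see \cite{dietlein} for continuum alloy models). We derive it from convexity. The product of inverse gaps is controlled by Hessian minors of $\lambda_1+\dots+\lambda_k$ as a function of $g$. This function is concave for (S) and its logarithm is semiconcave for (E), so the minors are integrable.

For the lower bound we construct a closed manifold of coefficients, of dimension $r-k+1$, over which $V_k$ is too twisted to embed in a trivial bundle of rank $r$. A continuous predictor on $X$ is a trivial bundle. It must therefore fail somewhere on this manifold, and on each of its small translates.

\subsection{Redundancy at bounded contrast}
We now consider (E) in the worst case. The coefficients of contrast at most $\kappa$ form the convex set
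\[
X_\kappa=\{g\in X:\max g-\min g\leq\log\kappa\}.
\]
Let $r_*(k,\kappa)$ be the least $r$ for which some continuous $W:X_\kappa\rightarrow\Gr(r,H)$ has $L_1(W(g),V_k(g))<1$ for all $g\in X_\kappa$.

\begin{theorem}
\label{th:contrast}
Consider (E).
\begin{enumerate}
\item If $\epsilon_0=(\kappa\nu_k)^{-1}-\nu_{r+1}^{-1}>0$, there is a $33\sqrt{k}/\epsilon_0$-Lipschitz predictor of dimension $r$ with $V_k(g)\subset W(g)$ for all $g\in X_\kappa$. In particular,
\[
\limsup_{k\rightarrow\infty}\frac{r_*(k,\kappa)}{k}\leq\kappa^{D/2}.
\]
\item Let $d=2$ if $D=2$, and let $d$ be any positive integer if $D\geq3$. There is $\kappa_0=\kappa_0(D,d)$ such that for all $\kappa\geq\kappa_0$
\[
\liminf_{k\rightarrow\infty}\frac{r_*(k,\kappa)}{k}\geq1+\frac d2.
\]
\end{enumerate}
\end{theorem}
\begin{proof}Appendix~\ref{app:contrast}.\end{proof}

By part 1, a dimension independent of the accuracy is enough for variable coefficients. Part 2 answers the question of \cite{fanaskov} in the negative for uniform accuracy: at high contrast no continuous model can achieve $r=(1+o(1))k$, whatever its size and training. The failure occurs at a coefficient with $\lambda_k<\lambda_{k+1}$, where the target is well defined.

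\subsection{Predictors without continuity}
A model may be discontinuous on purpose. It may switch between local bases, or orthogonalise a basis that is allowed to lose rank. Such a model is still inaccurate or unstable on a set of almost the same order. Call $W$ \emph{$\delta$-unstable at $g$} if $\|P_{W(g)}-P_{W(g')}\|>1/4$ for some $g'$ with $\|g-g'\|_\infty<\delta$.

\begin{theorem}
\label{th:measurable}
Consider (S) or (E) with (\ref{eq:field}) and assume (\ref{eq:range}). For every Borel map $W:X\rightarrow\Gr(r,H)$ and every $\delta\in(0,1]$,
\[
\Prob\big(L_1(W(g),V_k(g))>1/16\ \text{ or }\ W\text{ is $\delta$-unstable at }g\big)\geq c\,\delta^{\,r-k+2},
\]
where $c$ does not depend on $W$ or $\delta$.
\end{theorem}
\begin{proof}Appendix~\ref{app:measurable}.\end{proof}

For small $\delta$ the predictor of Theorem~\ref{th:rate} with $\Lambda=1/(4\delta)$ makes this probability $O(\delta^{r-k+1})$. In terms of the order, arbitrary discontinuities are therefore worth no more than one extra dimension.

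\section{Conclusion}
For elliptic eigenproblems, subspace embedding raises the order of convergence by one for each redundant dimension. At bounded contrast a constant factor of redundancy gives exact containment, and at high contrast such a factor is necessary.

Our results describe what a predictor can represent, and do not address optimisation or sample size. Theorem~\ref{th:rate} is asymptotic in $\Lambda$ for fixed $k$ and $r$. Its lower constant comes from rare coefficients and may be very small. In the plane we prove only the upper bound when $r\geq k+2\lfloor k/2\rfloor$, because our construction would need five mutually adjacent regions. The rate in that range, and the growth of $r_*(k,\kappa)/k$ with $\kappa$, remain to be determined.

\appendix
\section{Proof of Theorem 1}
\label{app:rate}
We write $q=r-k+1$ and $\gamma_j=\lambda_{k+j}-\lambda_k$. Norms without a subscript are Hilbert or operator norms.

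It is convenient to work with the compact operator $T(g)=A(g-\min g)^{-1}$. It has the same eigenfunctions $u_j$ as $A(g)$, with eigenvalues $\theta_1\geq\theta_2\geq\cdots>0$. With $T_0=(-\Delta)^{-1}$ we have
\begin{equation}
\label{eq:T}
0\leq T(g)\leq T_0\leq\pi^{-2}I,\qquad\|T(g)-T(g')\|\leq\|g-g'\|_\infty.
\end{equation}
The first statement follows by comparing quadratic forms. For the second, note that the distance $s$ between $g-\min g$ and $g'-\min g'$ is at most $2\|g-g'\|_\infty$. For (S) use the resolvent identity. For (E) we have $T(g')\geq e^{-s}T(g)$, so $T(g)-T(g')\leq sT_0$, and likewise with $g$ and $g'$ exchanged.

\subsection{Part 1.}
For a fixed linear map $\Omega:\R^r\rightarrow H$ define
\[
B(g)=\big(\theta_k(g)I-T(g)\big)_+,\qquad\mu(g)=\inf_{\|x\|=1}\left(\|B(g)x\|^2+\|\Omega^\top x\|^2\right)^{1/2}.
\]
Every choice of $V_k(g)$ lies in $\ker B(g)$. The first lemma constructs the predictor.

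\begin{lemma}
\label{le:predictor}
For every $\Omega$ and $\epsilon>0$ there is a $23\sqrt k/\epsilon$-Lipschitz map $W:X\rightarrow\Gr(r,H)$ such that $\ker B(g)\subset W(g)$ whenever $\mu(g)\geq\epsilon$.
\end{lemma}
\begin{proof}
Primes denote quantities at $g'$. Put $Z=\theta_kI-T$, so that $\|Z-Z'\|\leq2\|g-g'\|_\infty$ and $B=Z+(-Z)_+$. The function $s\mapsto(-s)_+$ is $1$-Lipschitz, so
\[
\left|\langle u_i,((-Z)_+-(-Z')_+)u_j'\rangle\right|\leq\left|\langle u_i,(Z-Z')u_j'\rangle\right|.
\]
The left side vanishes unless $i<k$ or $j<k$. Summing squares gives $\|(-Z)_+-(-Z')_+\|_F^2\leq2(k-1)\|Z-Z'\|^2$. Hence $B$, and with it $\mu$, is Lipschitz with constant $2(1+\sqrt{2k-2})\leq4\sqrt k$.

Let $\tau=(\epsilon-\mu)_+$ and define $F(g):H\oplus\R^r\rightarrow H$ by
\[
F(g)(x,y)=(B+\tau I)x+\Omega y.
\]
Since $B\geq0$ and $\mu+\tau\geq\epsilon$, we have $FF^\top\geq(\mu^2+\tau^2)I\geq\frac12\epsilon^2I$. So $F$ has a right inverse of norm at most $\sqrt2/\epsilon$. Moreover $B+\tau I=(\theta_k+\tau)I-\min(T,\theta_k)$ and the last term is compact. Thus $F$ is Fredholm of index $r$, and $\dim\ker F=r$. For $z\in\ker F$,
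\begin{equation}
\label{eq:kernel}
\operatorname{dist}(z,\ker F')\leq\frac{\sqrt2}{\epsilon}\|(F'-F)z\|\leq\frac{8\sqrt{2k}}{\epsilon}\|g-g'\|_\infty\|z\|.
\end{equation}

It remains to move $\ker F$ into $H$. Since $T_0$ is compact, there is an isometry $\Xi:\R^r\rightarrow H$ with $\Xi^\top\Omega=0$ and $\|T_0^{1/2}\Xi\|\leq\epsilon/2$. Set
\[
\iota(x,y)=x+\Xi y,\qquad W(g)=\iota(\ker F(g)).
\]
Testing the definition of $\mu$ on $\ker\Omega^\top$ gives $\mu\leq\theta_k$, so $\theta_k+\tau\geq\epsilon$. For $(x,y)\in\ker F$ we have $(\theta_k+\tau)\Xi^\top x=\Xi^\top\min(T,\theta_k)x$. As $\min(T,\theta_k)^2\leq T\leq T_0$, this implies $\|\Xi^\top x\|\leq\|x\|/2$. Therefore
\[
\|\iota(x,y)\|^2\geq\|x\|^2+\|y\|^2-\|x\|\|y\|\geq\tfrac12\|(x,y)\|^2,
\]
and $\dim W(g)=r$. Since $\|\iota\|\leq\sqrt2$, inequality (\ref{eq:kernel}) shows that each unit vector of $W(g)$ is within $16\sqrt{2k}\,\epsilon^{-1}\|g-g'\|_\infty$ of $W(g')$. For subspaces of equal finite dimension the largest such distance equals $\|P_{W(g)}-P_{W(g')}\|$. Finally, if $\mu\geq\epsilon$ then $\tau=0$, and $(x,0)\in\ker F$ for all $x\in\ker B$.
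\end{proof}

We next estimate $\Prob(\mu<\epsilon)$. Let $R=R(g)=1+\|g\|_{X_*}$. The letter $K$ denotes a function of the form
\[
K(g)=C\exp\big(CR(g)^{3/2}\big),\qquad C\geq1,
\]
where $C$ may change from one occurrence to the next and never depends on $\epsilon$. Every such function is integrable by Fernique's theorem \cite{bogachev}. The min-max principle gives $\theta_{r+1}\geq1/K$. The difference $b_j=\theta_k-\theta_{k+j}$ equals $\theta_k\theta_{k+j}\gamma_j$ for (S) and $\theta_k\theta_{k+j}e^{-\min g}\gamma_j$ for (E). Hence $b_j\geq\gamma_j/K$ for $j\leq q$.

\begin{lemma}
\label{le:frame}
For every $\epsilon>0$ there is $\Omega$ such that $\Prob(\mu(g)<\epsilon)\leq\epsilon^q\,\E\left[K/(\gamma_1\cdots\gamma_q)\right]$.
\end{lemma}
\begin{proof}
The operator $T_0^D$ has finite trace. Draw the columns of $\Omega$ independently from $\mathcal N(0,T_0^D)$, and choose $C_0$ with $\Prob_\Omega(\|\Omega\|\leq C_0)\geq1/2$. Fix $g$ and put $t_j=\min(1,\epsilon/b_j)$ and $t=t_q$. We claim that
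\begin{equation}
\label{eq:smallball}
\Prob_\Omega\big(\mu(g)<\epsilon,\ \|\Omega\|\leq C_0\big)\leq K\,t_1\cdots t_q.
\end{equation}
Since $t_j\geq t$, we may assume $t<1/2$. Then $t=\epsilon/b_q\geq\epsilon$.

On the event in (\ref{eq:smallball}) there is a unit vector $x$ with $\|Bx\|<\epsilon$ and $\|\Omega^\top x\|<\epsilon$. Because $Bu_{k+j}=b_ju_{k+j}$ and $k+q=r+1$, we have $|\langle x,u_{k+j}\rangle|\leq t_j$ and $\|x-P_{V_r}x\|\leq t$. The normalised projection $y$ of $x$ onto $V_r$ thus satisfies $\|\Omega^\top y\|\leq Ct$ and lies in
\[
\Sigma=\left\{y\in V_r:\ \|y\|=1,\ |\langle y,u_{k+j}\rangle|\leq2t_j\text{ for }1\leq j<q\right\}.
\]
Fix a maximal $t$-separated subset of $\Sigma$, independent of $\Omega$. On our event one of its points satisfies $\|\Omega^\top y\|\leq Ct$ with a larger $C$. The spherical caps of radius $t/2$ around its points are disjoint. They lie in the part of the sphere where $|\langle y,u_{k+j}\rangle|\leq3t_j$ for $1\leq j<q$, which has measure at most $Ct_1\cdots t_{q-1}$. So there are at most $Ct^{1-r}t_1\cdots t_{q-1}$ points.

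For a fixed unit vector $y\in V_r$, the coordinates of $\Omega^\top y$ are independent centred normal variables. By Jensen's inequality and (\ref{eq:T}) their variance is
\[
\langle T_0^Dy,y\rangle\geq\langle T_0y,y\rangle^D\geq\langle Ty,y\rangle^D\geq\theta_r^D.
\]
Hence $\Prob_\Omega(\|\Omega^\top y\|\leq Ct)\leq Kt^r$, and a union bound proves (\ref{eq:smallball}). Now use $t_j\leq K\epsilon/\gamma_j$, integrate over $g$, and select $\Omega$ in $\{\|\Omega\|\leq C_0\}$ by Fubini's theorem.
\end{proof}

To bound the expectation in Lemma~\ref{le:frame} we first show that perturbations of $g$ couple $u_k$ to all eigenfunctions with nearby eigenvalues. Let $\mathfrak a_g$ be the bilinear form of $A(g)$. With the functions $u_k,u_{k+j}$ held fixed, the derivative of $\mathfrak a_g(u_k,u_{k+j})$ in the direction $h$ is $\langle h,\psi_j\rangle$, where
\[
\psi_j=u_ku_{k+j}\ \text{ for (S)},\qquad\psi_j=e^g\,\nabla u_k\cdot\nabla u_{k+j}\ \text{ for (E)}.
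\]
With the summable weights $\beta_n=(1+|n|)^{-D-1}$ define the Gram matrix
\[
G_p=\Big(\sum_n\beta_n\langle h_n,\psi_i\rangle\langle h_n,\psi_j\rangle\Big)_{1\leq i,j\leq p}.
\]
We use the following unique continuation estimate \cite[Theorem 2.2 with $L=b=1$]{nttv}. There is $N=N(D)$ such that for every ball $\mathcal O\subset Q$ of radius $\delta<1/2$, every $U\in L^\infty(Q)$, and every $\phi$ in the spectral subspace of the Dirichlet operator $-\Delta+U$ for $(-\infty,1]$,
\begin{equation}
\label{eq:ucp}
\|\phi\|_{L^2(\mathcal O)}^2\geq\delta^{N\left(2+\|U\|_\infty^{2/3}\right)}\|\phi\|^2.
\end{equation}

\begin{lemma}
\label{le:coupling}
There is a function $K_0$ of the form $K$ such that, for all $g\in X_*$ and $1\leq p\leq q$, the inequality $\gamma_p\leq1/K_0$ implies $G_p\geq K_0^{-1}I$.
\end{lemma}
\begin{proof}
Fix a unit vector $(c_j)\in\R^p$ and put $w=\sum c_ju_{k+j}$, $\psi=\sum c_j\psi_j$.

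\emph{Reduction to a potential.} For (S) let $\zeta=1$ and $U_\lambda=g-\lambda$. For (E) let $\zeta=e^{g/2}$ and $U_\lambda=\frac12\Delta g+\frac14|\nabla g|^2-\lambda e^{-g}$. In both cases
\begin{equation}
\label{eq:liouville}
(A-\lambda)u=\zeta\,(-\Delta+U_\lambda)(\zeta u),\qquad\|U_\lambda\|_\infty\leq CR^2\ \text{ for }\lambda\in\{\lambda_1,\dots,\lambda_{r+1},2\lambda_k\}.
\end{equation}
For (S) the bound follows from $|\lambda_j|\leq\nu_j+\|g\|_\infty$. For (E) take a closed subcube of side $1/R$ containing a minimum point of $g$. On it $g\leq\min g+C$, so domain monotonicity gives $\lambda_j\leq Ce^{\min g}R^2\nu_j$, as required.

The function $v_j=\zeta u_j$ solves $\Delta v_j=U_{\lambda_j}v_j$. Extend it to a torus by odd reflections. The $L^s$ estimates for $\Delta$ and finitely many Sobolev embeddings give
\[
\|v_j\|_{C^1(\overline Q)}+\|v_j\|_{H^2}\leq CR^C\|v_j\|,\qquad j\leq r+1.
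\]
Hence $\|u_j\|_{C^1(\overline Q)}+\|u_j\|_{H^2}\leq K$ and $\|\psi\|_{H^1}\leq K$.

\emph{The product $u_kw$.} By the gradient bound, $|v_k|\geq\frac12\|v_k\|_\infty$ on a ball $\mathcal O$ of radius $\delta=cR^{-C}$ around a maximum point of $|v_k|$. This ball lies in $Q$ because $v_k$ vanishes on $\partial Q$, and $|u_k|\geq1/K$ on it. By (\ref{eq:liouville}), $\|(-\Delta+U_{\lambda_k})(\zeta w)\|\leq K\gamma_p$. So $\zeta w$ is within $K\gamma_p$ of the spectral subspace of $-\Delta+U_{\lambda_k}$ for $(-\infty,1]$. The constant in (\ref{eq:ucp}) is at least $\exp(-CR^{4/3}\log(2R))\geq1/K$. Thus $\|\zeta w\|_{L^2(\mathcal O)}\geq K^{-1}-K\gamma_p$, and
\begin{equation}
\label{eq:product}
\|u_kw\|\geq K^{-1}-K\gamma_p.
\end{equation}
For (S) this is a lower bound for $\|\psi\|$.

\emph{The product of gradients.} For (E) the Leibniz rule gives
\begin{equation}
\label{eq:leibniz}
2\psi=-(A-2\lambda_k)(u_kw)+u_k\sum_jc_j\gamma_ju_{k+j}.
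\end{equation}
The function $z=\zeta u_kw$ and its gradient vanish on $\partial Q$, so its extension by zero lies in $H^2(\R^D)$. We apply a standard Carleman estimate. For $\varphi=s(1+x_1)^2/2$ with $s>0$, the operator $e^\varphi\Delta e^{-\varphi}$ has symmetric part $\Delta+s^2(1+x_1)^2$ and antisymmetric part $-2s(1+x_1)\partial_1-s$. Their commutator is $-4s\partial_1^2+4s^3(1+x_1)^2$. Expanding the square gives
\[
\|e^\varphi\Delta z\|\geq2s^{3/2}\|(1+x_1)e^\varphi z\|
\]
for test functions, and by density for our $z$. Take $s^{3/2}=1+\|U_{2\lambda_k}\|_\infty$, so that $s\leq CR^{4/3}$. Since $0\leq\varphi\leq2s$ on $Q$, we obtain
\[
\|(-\Delta+U_{2\lambda_k})z\|\geq e^{-2s}\|z\|\geq\|z\|/K.
\]
Together with (\ref{eq:liouville})--(\ref{eq:leibniz}) this gives $\|\psi\|\geq K^{-1}-K\gamma_p$ for (E) as well.

\emph{Conclusion.} If $K_0$ is large enough and $\gamma_p\leq1/K_0$, then $\|\psi\|\geq1/K$. Also $\sum_n\pi^2|n|^2\langle e_n,\psi\rangle^2=\|\nabla\psi\|^2\leq K$. So at least half of $\|\psi\|^2$ is carried by the modes with $|n|\leq K$, for a larger $K$. On these modes $\beta_n\alpha_n^2\geq1/K$ by (\ref{eq:field}). Hence $\sum_n\beta_n\langle h_n,\psi\rangle^2\geq1/K$, which is the claim after enlarging $K_0$.
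\end{proof}

\begin{lemma}
\label{le:gaps}
Almost surely all eigenvalues are simple, and $\E\left[K/(\gamma_1\cdots\gamma_q)\right]<\infty$ for every $K$.
\end{lemma}
\begin{proof}
By Ky Fan's principle,
\[
S(g):=\lambda_1+\dots+\lambda_k=\min\sum_{i=1}^k\mathfrak a_g(w_i,w_i),
\]
where the minimum is over $L^2$-orthonormal frames in $H_0^1(Q)$. Let $\Phi=S$ for (S) and $\Phi=\log S$ for (E). Then $\Phi$ is $k$-Lipschitz on $X$. For a fixed frame, the sum is affine along $g+sh$ in case (S). In case (E) the second derivative of its logarithm is the variance of $h$ under a probability measure, so it is at most $\|h\|_\infty^2$. Taking the minimum over frames shows that
\begin{equation}
\label{eq:convex}
s\mapsto\tfrac12s^2\|h\|_\infty^2-\Phi(g+sh)\quad\text{is convex.}
\end{equation}

\emph{Simplicity.} By Fubini's theorem, $S$ is almost surely differentiable at $g$ in every direction $h_n$. Each such derivative can be computed from any minimising frame. If $\gamma_1=0$, both frames $u_1,\dots,u_{k-1},(u_k\pm u_{k+1})/\sqrt2$ are minimising. Subtracting the two expressions gives $\langle h_n,\psi_1\rangle=0$ for all $n$, contrary to Lemma~\ref{le:coupling}. Since $k$ is arbitrary, all eigenvalues are almost surely simple.

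\emph{The Hessian.} Where $\gamma_1>0$, the function $\Phi$ is analytic along finite-dimensional affine subspaces \cite[Chapter VII]{kato}. Fix $1\leq p\leq q$. In the frame $u_1,\dots,u_k$ replace $u_k$ by the normalisation of $u_k-s\sum_{j\leq p}\gamma_j^{-1}\langle h,\psi_j\rangle u_{k+j}$. This gives
\[
S(g+sh)\leq\sum_{i=1}^k\mathfrak a_{g+sh}(u_i,u_i)-s^2\sum_{j=1}^p\frac{\langle h,\psi_j\rangle^2}{\gamma_j}+O(|s|^3),
\]
with equality at $s=0$. Using $S\leq K$ in case (E), we get in both cases
\begin{equation}
\label{eq:hessian}
\|h\|_\infty^2-\partial_h^2\Phi(g)\geq\frac1K\sum_{j=1}^p\frac{\langle h,\psi_j\rangle^2}{\gamma_j}.
\end{equation}

Let $J$ be a set of $p$ multi-indices. Write $g=g^\perp+\sum_{n\in J}t_nh_n$, where $t$ is a standard normal vector independent of $g^\perp$. Convergence of (\ref{eq:field}) implies $\sup_n\|h_n\|_{X_*}<\infty$, so all constants below are independent of $J$. Put $C_1=p\sup_n\|h_n\|_\infty^2$ and
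\[
f(t)=\tfrac12C_1|t|^2-\Phi\Big(g^\perp+\sum_{n\in J}t_nh_n\Big),\qquad\Psi_J=\big(\langle h_n,\psi_j\rangle\big)_{n\in J,\,j\leq p}.
\]
The function $f$ is convex by (\ref{eq:convex}). Where $\gamma_1>0$, inequality (\ref{eq:hessian}) gives $\nabla^2f\geq K^{-1}\Psi_J\operatorname{diag}(\gamma_j^{-1})\Psi_J^\top$, and hence
\begin{equation}
\label{eq:det}
\frac{(\det\Psi_J)^2}{\gamma_1\cdots\gamma_p}\leq K\det\nabla^2f.
\end{equation}

\emph{Integration.} We use the gradient map as in Alexandrov's maximum principle \cite[Section 9.1]{gt}. On the open set where $\gamma_1>0$ and $\det\nabla^2f>0$, the map $\nabla f$ is injective. Indeed, a convex function with equal gradients at two points is affine between them. Since $\Phi$ is Lipschitz, $|\nabla f(t)-C_1t|\leq C$. So $\nabla f$ maps the part of this set in a unit cube $\mathsf C\subset\R^p$ into a ball of fixed radius. By the change of variables formula,
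\[
\int_{\mathsf C\cap\{\gamma_1>0\}}\det\nabla^2f\,dt\leq C.
\]
We sum over the cubes of the integer lattice and use $R(g)\leq R(g^\perp)+C|t|$. With (\ref{eq:det}) this yields
\[
\E\left[K\frac{(\det\Psi_J)^2}{\gamma_1\cdots\gamma_p}\right]\leq C\,\E\left[e^{CR(g^\perp)^{3/2}}\right]\sum_{\mathsf C}\sup_{t\in\mathsf C}e^{C|t|^{3/2}-|t|^2/2}\leq C.
\]
The last expectation is bounded uniformly in $J$, by $R(g^\perp)\leq R(g)+C|t|$ and the Cauchy--Schwarz inequality. The Cauchy--Binet formula gives $\det G_p=\sum_J(\det\Psi_J)^2\prod_{n\in J}\beta_n$. As $\sum\beta_n<\infty$, we conclude that
\begin{equation}
\label{eq:weighted}
\E\left[K\frac{\det G_p}{\gamma_1\cdots\gamma_p}\right]<\infty\qquad\text{for }1\leq p\leq q\text{ and every }K.
\end{equation}
Finally, apply Lemma~\ref{le:coupling} with $p$ equal to the number of $j\in\{1,\dots,q\}$ such that $\gamma_j\leq1/K_0$. It gives
\[
\frac1{\gamma_1\cdots\gamma_q}\leq K_0^q\left(1+\sum_{p=1}^q\frac{\det G_p}{\gamma_1\cdots\gamma_p}\right),
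\]
and the lemma follows from (\ref{eq:weighted}).
\end{proof}

To prove part 1, take $\epsilon=23\sqrt k/\Lambda$. Choose $\Omega$ by Lemma~\ref{le:frame} and $W$ by Lemma~\ref{le:predictor}. Then $W$ is $\Lambda$-Lipschitz, and Lemma~\ref{le:gaps} gives $\Prob(V_k\not\subset W)\leq\Prob(\mu<\epsilon)\leq C\Lambda^{-q}$.

\subsection{Part 2.}
The following lemma is the source of all three lower bounds.

\begin{lemma}
\label{le:twist}
Let $d=2$ if $D=2$, and let $d\geq1$ if $D\geq3$. Suppose $Q$ is cut into $m+m'$ translates of a box, where $k=2m+m'$ and $q\leq dm$. Then there are a closed $q$-dimensional manifold $M$, a smooth map $\Gamma$ from $M$ to the span of finitely many $e_n$, and $\rho>0$ with the following properties.
\begin{enumerate}
\item $\theta_k-\theta_{k+1}\geq\rho$ on the $2\rho$-neighbourhood of $\Gamma(M)$ in $X$.
\item Let $\|g\|_\infty<\rho$ and let $W$ be a continuous map from the cone $\mathcal C_g=\{g+t\Gamma(\omega):\omega\in M,\ t\in[0,1]\}$ to $\Gr(r,H)$. Then at some point $g+\Gamma(\omega)$ a unit vector of $V_k$ is orthogonal to $W$.
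\item In case (E), if the boxes are cubes, then $\Gamma(M)\subset X_{\kappa_0}$ with $\kappa_0$ depending only on $D$ and $d$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{A discrete model in one box.} Divide a box $Q'$ into a grid of equal cells. Colour the cells with $d+2$ colours so that each colour class $Q_i$ is connected through faces and any two classes share a face. For $D=2$ use the $3\times3$ grid with rows $(1,1,1)$, $(2,3,4)$, $(2,2,4)$. For $D\geq3$ use the $(d+2)\times(d+2)\times2\times1\times\dots\times1$ grid, giving colour $i$ to the cell $(i,j,1)$ and colour $j$ to the cell $(i,j,2)$.

Let $\mathcal Y\subset L^2(Q')$ be the space of functions $y$ with a constant value $y_i$ on each $Q_i$, and let $\bar y$ be the mean of $y$. The unit vectors $v\in\mathcal Y$ with $\bar v=0$ form a sphere $S^d$. For such $v$ put
\[
\mathcal E_v(y)=(1+\tau)\|y-\bar y\|^2-2\tau\langle y,v\rangle^2=\sum_{i<j}c_{ij}(y_i-y_j)^2,\qquad c_{ij}=|Q_i||Q_j|\left(\frac{1+\tau}{|Q'|}+2\tau v_iv_j\right).
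\]
Fix $\tau\in(0,1)$ so small that all $c_{ij}$ are positive for all $v$. The form $\mathcal E_v$ depends only on the class of $v$ in $\mathbb{RP}^d$. Its eigenvalues are $0$ on constants, $1-\tau$ on $v$, and $1+\tau$ on the orthogonal complement of both.

\emph{A coefficient realising the model.} Let $\eta>0$ be small. The \emph{core} of a cell is obtained by removing a layer of width $\eta$ along each face. A \emph{bridge} is the box of thickness $2\eta$ between facing sides $F,F'$ of two neighbouring cores. Let $n_{ij}$ be the number of bridges between colours $i$ and $j$. Define
\[
a_v=\begin{cases}\eta^{-1}&\text{on cores and on bridges within one colour,}\\
2\eta\,c_{ij}/(n_{ij}|F|)&\text{on bridges between colours }i\neq j,\\
\eta^{3/2}&\text{elsewhere,}\end{cases}
\qquad\mathcal D(w)=\int_{Q'}a_v|\nabla w|^2.
\]
For small $\eta$ we have $\eta^{3/2}\leq a_v\leq\eta^{-1}$. The constants in the next two steps do not depend on $v$ or $\eta$.

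\emph{Trial functions.} To each cell attach a product of one-dimensional piecewise linear cut-offs. Each factor equals $1$ on the core and falls to $0$ at the next core or at $\partial Q'$. For $y\in\mathcal Y$ let $z_y\in H_0^1(Q')$ be the sum of these products, weighted by the values of $y$. Then $z_y=y$ on the cores and $z_y$ is linear across each bridge. The remaining set has measure $O(\eta)$, and $|\nabla z_y|\leq C\|y\|/\eta$ there. Hence $\mathcal D(z_y)\leq\mathcal E_v(y)+C\eta^{1/2}\|y\|^2$. For small $\eta$ we conclude that
\begin{equation}
\label{eq:trial}
\mathcal D(z_y)\leq(1-\tau/2)\int_{\text{cores}}z_y^2\qquad\text{for }y\in\operatorname{span}\{1,v\}.
\end{equation}

\emph{A bound in codimension two.} Let $w\in H^1(Q')$. Write $w_{\mathsf C}$ for its mean over the core of a cell $\mathsf C$, and $w_F$ for its mean over a side $F$ of that core. Let $\chi$ be the affine contraction of $\mathsf C$ onto its core. Integrating $\nabla w$ along the segments from $x$ to $\chi(x)$ gives $\|w-w\circ\chi\|_{L^2(\mathsf C)}\leq C\eta\|\nabla w\|_{L^2(\mathsf C)}$. Combined with the Poincar\'e and trace inequalities on the core, this yields
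\[
\|w-w_{\mathsf C}\|_{L^2(\mathsf C)}^2\leq C\eta^{1/2}\mathcal D(w),\qquad|w_F-w_{\mathsf C}|^2\leq C\eta\,\mathcal D(w).
\]
By the Cauchy--Schwarz inequality, a bridge contributes at least $a_v|F|(w_F-w_{F'})^2/(2\eta)$ to $\mathcal D(w)$. Choose one cell $\mathsf C_i$ of each colour and define $y=y(w)\in\mathcal Y$ by $y_i=w_{\mathsf C_i}$. Since colour classes are connected, all the means $w_{\mathsf C},w_F$ of colour $i$ are within $C(\eta\mathcal D(w))^{1/2}$ of $y_i$. Summing over cells, and over bridges between different colours, we get
\[
\|w-y\|\leq C\eta^{1/4}\mathcal D(w)^{1/2},\qquad\mathcal E_v(y)^{1/2}\leq(1+C\eta^{1/2})\,\mathcal D(w)^{1/2}.
\]
If $y\perp1,v$ then $\mathcal E_v(y)=(1+\tau)\|y\|^2$. So for small $\eta$
\begin{equation}
\label{eq:codim}
\mathcal D(w)\geq(1+\tau/2)\|w\|^2\qquad\text{whenever }y(w)\perp1,v.
\end{equation}
The same construction with a single cell and $\mathcal E=0$ gives a \emph{plain} box. There (\ref{eq:trial}) holds for constant $y$, and (\ref{eq:codim}) holds under the single constraint $y(w)=0$. We fix one $\eta$ that works for both kinds of box.

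\emph{Assembly.} Use the coefficients $a_{v^{1}},\dots,a_{v^{m}}$ in $m$ of the boxes and make the other $m'$ boxes plain. Choose $0\leq d_i\leq d$ with $\sum d_i=q$, and let
\[
\omega=(\pm v^1,\dots,\pm v^m)\in M=\mathbb{RP}^{d_1}\times\dots\times\mathbb{RP}^{d_m}.
\]
This defines a coefficient $a_\omega$ on $Q$. The trial functions span a $k$-dimensional space $Z_\omega\subset H_0^1(Q)$. As a bundle over $M$,
\begin{equation}
\label{eq:bundle}
Z\cong\R^{k-m}\oplus\mathcal L_1\oplus\dots\oplus\mathcal L_m,
\end{equation}
where $\mathcal L_i$ is the tautological line bundle of the $i$-th factor. Put $b=1$ for (E) and $b=\eta a_\omega$ for (S), so that $b\leq1$ with equality on the cores. Consider the Rayleigh quotient $\int a_\omega|\nabla w|^2\big/\int bw^2$ on $H_0^1(Q)$. By (\ref{eq:trial}) it is at most $1-\tau/2$ on $Z_\omega$. By (\ref{eq:codim}) it is at least $1+\tau/2$ under $k$ linear constraints.

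Now extend $a_\omega$ by reflection, mollify it in $x$, and define $b$ from the mollified coefficient. For a small mollification radius both bounds persist for all $\omega$, with $\tau/4$ in place of $\tau/2$. To see this, let the radii tend to zero and let $\omega_j\rightarrow\omega$. The mollified coefficients $a_j$ converge to $a_\omega$ almost everywhere and stay between fixed positive bounds. The first bound then follows by dominated convergence. If the second failed for all $j$, there would be functions $w_j$ satisfying the constraints for $\omega_j$, with $\|w_j\|=1$ and $\int a_j|\nabla w_j|^2\leq1+\tau/4$. A subsequence converges in $L^2$ and weakly in $H^1$ to some $w$ satisfying the constraints for $\omega$. Then $\sqrt{a_j}\nabla w_j$ converges weakly to $\sqrt{a_\omega}\nabla w$, and lower semicontinuity contradicts (\ref{eq:codim}).

With the mollified coefficient put $g_\omega=\log a_\omega$ for (E) and $g_\omega=\Delta\sqrt{a_\omega}/\sqrt{a_\omega}$ for (S). For (E) our quotient is the Rayleigh quotient of $A(g_\omega)$ at $u=w$. For (S) it is that of $\eta^{-1}A(g_\omega)$ at $u=\sqrt{a_\omega}\,w$. By the min-max principle, the $k$-th eigenvalue of the quotient is below $1$ and the next one is above $1$. The map $w\mapsto P_{V_k(g_\omega)}u$ is injective on $Z_\omega$, since a nonzero element of its kernel would have quotient above $1$. Thus $\omega\mapsto V_k(g_\omega)$ is isomorphic to the bundle (\ref{eq:bundle}).

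By compactness and (\ref{eq:T}) there is $\rho>0$ such that $\theta_k-\theta_{k+1}\geq\rho$ within distance $3\rho$ of the family $g_\omega$. Let $\Gamma(\omega)$ be a Fej\'er mean of the cosine series of $g_\omega$, of a fixed order so high that $\|\Gamma(\omega)-g_\omega\|_\infty<\rho$ for all $\omega$. Property 1 follows. For $\|g\|_\infty<\rho$ the gap stays open along the linear homotopy from $g_\omega$ to $g+\Gamma(\omega)$. So the bundle $\mathcal V:\omega\mapsto V_k(g+\Gamma(\omega))$ is also isomorphic to (\ref{eq:bundle}).

\emph{The obstruction.} The bundle $\omega\mapsto W(g+\Gamma(\omega))$ is trivial, by the homotopy $W(g+t\Gamma(\omega))$. If property 2 failed, $P_W$ would embed $\mathcal V$ in it, with a complement $\mathcal V'$ of rank $r-k=q-1$. In $H^*(M;\mathbb Z_2)=\mathbb Z_2[x_1,\dots,x_m]/(x_i^{d_i+1})$, the Whitney product formula \cite{milnor} gives the total Stiefel--Whitney class of $\mathcal V'$ as
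\[
\prod_{i=1}^m(1+x_i)^{-1}=\prod_{i=1}^m\left(1+x_i+\dots+x_i^{d_i}\right).
\]
Its component of degree $q$ is $\prod x_i^{d_i}\neq0$. This is impossible for a bundle of rank $q-1$, which proves property 2.

For property 3, carry out the construction in the unit cube and use the coefficients $\ell^{-2}a_v(\ell x)$ in cubes of side $1/\ell$, and likewise for plain boxes. This preserves (\ref{eq:trial}), (\ref{eq:codim}) and the bound $\eta^{-5/2}$ on the contrast. Mollification and Fej\'er means do not increase the contrast.
\end{proof}

We now prove part 2. Take $m=\lfloor k/2\rfloor$ and $m'=k-2m$, and cut $Q$ into $m+m'$ equal slabs. Take $d=q$ if $D\geq3$ and $d=2$ if $D=2$. By (\ref{eq:range}), Lemma~\ref{le:twist} applies. Fix a Riemannian metric on $M$. By property 1, (\ref{eq:T}) and the Davis--Kahan theorem, $P_{V_k}$ is Lipschitz on the $2\rho$-neighbourhood of $\Gamma(M)$.

Let $W$ be $\Lambda$-Lipschitz, and let $\mathcal B$ be the set of coefficients with $\gamma_1>0$ and loss at least $1/4$. For $\|g\|_\infty<\rho$, consider $\|(I-P_W)P_{V_k}\|$ at $g+\Gamma(\omega)$ as a function of $\omega$. It is $C\Lambda$-Lipschitz, and by property 2 it equals $1$ somewhere. So it is at least $1/2$ on a ball of radius $c/\Lambda$, and
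\begin{equation}
\label{eq:volume}
\operatorname{vol}\{\omega\in M:\ g+\Gamma(\omega)\in\mathcal B\}\geq c\Lambda^{-q}.
\end{equation}
A shift by $t\Gamma(\omega)$, $t\in[0,1]$, changes a fixed finite set of the variables $\xi_n=\langle g,e_n\rangle/\alpha_n$ by a bounded amount. These variables are bounded on $\{\|g\|_\infty<\rho\}$. The ratio of Gaussian densities is therefore bounded there, and for every Borel set $\mathcal B$
\begin{equation}
\label{eq:shift}
\Prob\big(\|g\|_\infty<\rho,\ g+t\Gamma(\omega)\in\mathcal B\big)\leq C\,\Prob(g\in\mathcal B).
\end{equation}
Integrating (\ref{eq:shift}) over $M$ with $t=1$ and using (\ref{eq:volume}) gives
\[
\Prob(g\in\mathcal B)\geq c\,\Prob(\|g\|_\infty<\rho)\,\Lambda^{-q}.
\]
A centred Gaussian measure on a separable Banach space gives positive mass to every ball around zero \cite{bogachev}. This proves part 2. The bounds on $\mathcal R_{k,r}$ follow from $0\leq L_1\leq k$.

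\section{Proof of Theorem 2}
\label{app:contrast}
\subsection{Part 1.}
Let the columns of $\Omega$ be the first $r$ orthonormal Dirichlet eigenfunctions of $-\Delta$. For $g\in X_\kappa$ we have $\theta_k\geq(\kappa\nu_k)^{-1}$ and $B\geq\theta_kI-T\geq\theta_kI-T_0$. So for a unit vector $x$,
\[
\|Bx\|\geq\theta_k-\langle T_0x,x\rangle\geq\theta_k-\nu_{r+1}^{-1}-\|\Omega^\top x\|^2\geq\epsilon_0-\|\Omega^\top x\|.
\]
Hence $\mu\geq\epsilon_0/\sqrt2$ on $X_\kappa$, and Lemma~\ref{le:predictor} with $\epsilon=\epsilon_0/\sqrt2$ gives the predictor. By Weyl's law, the least $r$ with $\nu_{r+1}>\kappa\nu_k$ is $(\kappa^{D/2}+o(1))k$.

\subsection{Part 2.}
Cut $Q$ into $\ell^D$ equal cubes, where $\ell=\lceil(k/2)^{1/D}\rceil$. Put $m=k-\ell^D$ and $m'=2\ell^D-k\geq0$. Then $m+m'=\ell^D$, $2m+m'=k$ and $m=(\frac12-o(1))k$. For large $k$ and $k\leq r<k+dm$, Lemma~\ref{le:twist} applies, and the cone $\mathcal C_0$ lies in $X_{\kappa_0}$. By property 2, every continuous predictor on $X_\kappa\supset X_{\kappa_0}$ has loss at least $1$ somewhere. For $r<k$ the loss is always at least $1$. Thus $r_*(k,\kappa)\geq k+dm$.

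\section{Proof of Theorem 3}
\label{app:measurable}
Take $M,\Gamma,\rho$ as in the proof of part 2 of Theorem~\ref{th:rate}. Let $\mathcal B$ be the set of coefficients at which $W$ is $\delta$-unstable, or at which $\gamma_1>0$ and the loss exceeds $1/16$. This set is Borel, because instability at $g$ means that $(g,W(g))$ lies in a fixed open subset of $X\times\Gr(r,H)$.

Fix $\|g\|_\infty<\rho$. We claim that $(\omega,t)\mapsto g+t\Gamma(\omega)$ maps some ball of radius $c\delta$ in $M\times[0,1]$ into $\mathcal B$. Suppose not. Then the compact cone $\mathcal C_g$ is covered by finitely many open balls of radius $c'\delta$ with centres $g_i\notin\mathcal B$. Here $c'\leq\min(1/2,\rho)$ can be made as small as we like by the choice of $c$. Take a subordinate partition of unity $\chi_i$ and put
\[
\Pi(x)=\sum_i\chi_i(x)P_{W(g_i)},\qquad x\in\mathcal C_g.
\]
Centres of overlapping balls are less than $\delta$ apart, so $\|\Pi(x)-P_{W(g_i)}\|\leq1/4$ whenever $\chi_i(x)>0$. Hence $\Pi(x)$ has exactly $r$ eigenvalues in $[3/4,1]$, and the rest of its spectrum lies in $[0,1/4]$. The span $\widetilde W(x)$ of the top $r$ eigenvectors is continuous in $x$, and $\|P_{\widetilde W(x)}-P_{W(g_i)}\|\leq1/2$ whenever $\chi_i(x)>0$. For $x=g+\Gamma(\omega)$ and such an $i$,
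\[
\big\|(I-P_{\widetilde W(x)})P_{V_k(x)}\big\|\leq\tfrac12+\big\|(I-P_{W(g_i)})P_{V_k(g_i)}\big\|+\big\|P_{V_k(x)}-P_{V_k(g_i)}\big\|\leq\tfrac12+\tfrac14+Cc'\delta.
\]
For small $c'$ the right side is less than $1$, which contradicts property 2 of Lemma~\ref{le:twist} for $\widetilde W$.

So for every $\|g\|_\infty<\rho$, the set of $(\omega,t)$ with $g+t\Gamma(\omega)\in\mathcal B$ has volume at least $c\delta^{q+1}$. Integrating (\ref{eq:shift}) over $M\times[0,1]$ gives $\Prob(g\in\mathcal B)\geq c\delta^{q+1}=c\delta^{r-k+2}$.

\end{document}
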